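\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,sort]{natbib}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{A First-Order Proof of the Regret Bound for\\ Functional Natural Policy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the regret decomposition of Bibaut, Zenati, Rahier and Kallus for cross-fitted debiased policy learning. It applies one inequality, the first-order condition for the natural gradient, in two directions: toward the oracle policy and backward along the gradient flow. It requires neither a second-order expansion nor a linear tangent space. The hypotheses and the three terms of the bound are unchanged.
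\end{abstract}

\section{Introduction}

A rule that assigns actions to individuals must often be learned from records of past decisions, with no opportunity to try it out. Its quality is measured by its regret, the value it gives up relative to the best rule in a given class. A basic question is how regret depends on the size of that class.

Doubly robust and cross-fitted methods estimate the value of a single policy \citep{dudik2011,chernozhukov2018}. Maximizing such estimates over a class gives regret bounds driven by the complexity of the class \citep{athey2021,zhou2023,foster2023}. \citet{bibaut2026} instead debias the policy itself. Adapting the universal least favorable submodels of \citet{vanderlaan2016}, they move an initial fit along an estimated natural policy gradient flow \citep{kakade2001} and choose the stopping time on fresh data. Their main theorem bounds regret by an empirical process term along the flow plus two products of errors. Their proof, the only one we know of, represents directional derivatives as inner products with the natural gradient. It then expands the value to second order along a mixture path, and differentiates the entropy twice to find the sign of the remainder.

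In this paper we prove the same theorem with first-order inequalities alone. The natural gradient minimizes a quadratic over a convex cone, so its inner product with a feasible direction is at least the derivative of the objective in that direction. Applied toward the oracle policy, this bounds the regret. Applied backward along the flow, it bounds the estimated gradient. The Taylor expansion, its intermediate point and the entropy calculation are replaced by a tangent line to a concave function of one real variable. As that line is drawn before integrating, no derivative has to be passed through a population expectation.

The ingredients are classical. Bounding suboptimality by a linearization is the idea behind the Frank--Wolfe gap \citep{jaggi2013}. Projections of gradients on tangent cones appear in semiparametric theory; see \citet{rieder2014}. From \citet{bibaut2026} we keep the splitting of the linear term and the closing step, which turns stationarity of the line search into a comparison of norms and applies Cauchy--Schwarz.

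Like the original, the theorem below is an inequality for each realization of the data. Deducing a rate from it requires separate bounds on its three terms, which we do not study.

\section{Setup}

An observation is a context, an action and a reward $(X,A,Y)\in\mathcal X\times[K]\times[0,1]$. Its law $P$ is determined by a context density $q_X$, a logging policy $\pi_b>0$ and a conditional reward density $q_Y$ with mean $Q(a,x)$. For $q=(q_X,q_Y)$ and $\lambda\ge0$, the regularized value of a policy $\pi$ is
\begin{equation}
J_\lambda(q,\pi):=\int q_X(x)\sum_a\pi(a\mid x)\{Q(a,x)-\lambda\log\pi(a\mid x)\}\,dx .
\end{equation}
Let $\bar P$ be $P$ or an empirical measure. Inside a $\bar P$-expectation, policies are evaluated at $(A\mid X)$. The function $f_y(u):=u(y-\lambda\log u)$, with $f_y(0):=0$, is concave on $[0,1]$. The importance-weighted objective and its differential at a positive policy are
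\begin{equation}\label{eq:J}
\widetilde J_\lambda(\bar P,\pi):=\bar P\,\frac{f_Y(\pi)}{\pi_b},
\qquad
\partial_\pi\widetilde J_\lambda(\bar P,\pi)(h):=\bar P\,\frac{f_Y'(\pi)\,h}{\pi_b},
\end{equation}
so that $\widetilde J_\lambda(P,\pi)=J_\lambda(q,\pi)$. We use the possibly degenerate inner product and norm
\begin{equation}
\langle g,h\rangle_{\pi,\bar P}:=\bar P\,\frac{\pi}{\pi_b}\,gh,
\qquad
\|g\|_{\pi,\bar P}:=\langle g,g\rangle_{\pi,\bar P}^{1/2}.
\end{equation}

Let $\Pi$ be a policy class and let $\pi\in\Pi$ be positive. The tangent set $T_\Pi(\pi)$ consists of the scores $\phi=\partial_\epsilon\log\pi_\epsilon|_{\epsilon=0+}$, with $\|\phi\|_{\pi,P}<\infty$, of paths $(\pi_\epsilon)_{0\le\epsilon<\delta}$ in $\Pi$ that start at $\pi$. Derivatives of paths are taken pointwise. The differential in \eqref{eq:J} is finite at $h=\pi\phi$ by Cauchy--Schwarz, since $u\log^2u$ is bounded on $(0,1]$. If $\Pi$ is convex, then $T_\Pi(\pi)$ is a convex cone: when $\pi_\epsilon,\pi'_\epsilon$ have scores $\phi,\phi'$ and $r,s\ge0$, the path $\frac12(\pi_{2r\epsilon}+\pi'_{2s\epsilon})$ has score $r\phi+s\phi'$.

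\section{The natural gradient and its flow}

Both definitions in this section are those of \citet{bibaut2026}.

\begin{definition}[Natural gradient]
The natural gradient at $\pi$ under $\bar P$ is a minimizer
\begin{equation}\label{eq:G}
\widetilde G(\bar P,\pi)\in\argmin_{\phi\in T_\Pi(\pi)}
\Bigl\{\tfrac12\|\phi\|_{\pi,\bar P}^2-\partial_\pi\widetilde J_\lambda(\bar P,\pi)(\pi\phi)\Bigr\}.
\end{equation}
\end{definition}

Suppose $\Pi$ is convex and $\phi\in T_\Pi(\pi)$. Then $\widetilde G(\bar P,\pi)+s\phi$ is feasible in \eqref{eq:G} for all $s\ge0$. Along this ray the criterion is a quadratic in $s$ that is smallest at $s=0$, so its linear coefficient is nonnegative. That is,
\begin{equation}\label{eq:foc}
\partial_\pi\widetilde J_\lambda(\bar P,\pi)(\pi\phi)
\le
\bigl\langle\widetilde G(\bar P,\pi),\phi\bigr\rangle_{\pi,\bar P}
\qquad\text{for all }\phi\in T_\Pi(\pi).
\tag{FOC}
\end{equation}

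\begin{definition}[Natural gradient flow]
The flow from $\bar\pi$ under $\bar P$ is a curve of positive policies $\pi_t=\pi_t(\bar P,\bar\pi)\in\Pi$, $t\ge0$, satisfying
\begin{equation}\label{eq:flow}
\frac{d}{dt}\log\pi_t=\widetilde G(\bar P,\pi_t),\qquad\pi_0=\bar\pi .
\end{equation}
\end{definition}

\section{Regret of the cross-fitted debiased policy}

The estimator uses three independent samples of size $N$ from $P$, with empirical measures $P_N^{-1}$, $P_N^0$ and $P_N^1$. These supply the starting point, the flow and the stopping time, respectively:
\begin{equation}\label{eq:est}
\hat\pi^0\in\argmax_{\pi\in\Pi}\widetilde J_\lambda(P_N^{-1},\pi),
\quad
t_1\in\argmax_{t\ge0}\widetilde J_\lambda\bigl(P_N^1,\pi_t(P_N^0,\hat\pi^0)\bigr),
\quad
\hat\pi_\star:=\pi_{t_1}(P_N^0,\hat\pi^0).
\end{equation}
The oracle policy and the relative policy error are
\begin{equation}
\pi_\star\in\argmax_{\pi\in\Pi}J_\lambda(q,\pi),
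\qquad
\phi_\star:=\frac{\pi_\star}{\hat\pi_\star}-1 .
\end{equation}
As in \citet{bibaut2026}, these objects are taken to be well defined. This means that the optimizers and the flow exist, and that $\phi_\star$, which they treat as a score, has $\|\phi_\star\|_{\hat\pi_\star,P}<\infty$.

\begin{theorem}[{\citealp[Theorem 1]{bibaut2026}}]\label{thm:main}
If $\Pi$ is convex and the maximizer $t_1$ in \eqref{eq:est} is interior, then
\begin{equation}
J_\lambda(q,\pi_\star)-J_\lambda(q,\hat\pi_\star)\le I+II+III,
\end{equation}
where
\begin{align}
I&=(P-P_N^1)\,\frac{\hat\pi_\star}{\pi_b}\,\widetilde G(P_N^0,\hat\pi_\star)\,\phi_\star,\\
II&=P\,\frac{\hat\pi_\star}{\pi_b}\bigl(\widetilde G(P,\hat\pi_\star)-\widetilde G(P_N^0,\hat\pi_\star)\bigr)\,\phi_\star,\\
III&=\bigl\|\widetilde G(P_N^0,\hat\pi_\star)-\widetilde G(P_N^1,\hat\pi_\star)\bigr\|_{\hat\pi_\star,P_N^1}\,
\|\phi_\star\|_{\hat\pi_\star,P_N^1}.
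\end{align}
\end{theorem}

\begin{remark}
The original proof counts the one-sided segment from $\hat\pi_\star$ to $\pi_\star$ as a submodel, as we do. It also uses \eqref{eq:foc} with equality, which is valid on a linear tangent space but can fail on a cone. Our proof needs only that $T_\Pi(\hat\pi_\star)$ be a convex cone containing $\phi_\star$ and $-\widetilde G(P_N^0,\hat\pi_\star)$. It therefore covers policies on the boundary of $\Pi$, and it applies unchanged if the tangent set is taken to be any linear space of scores containing $\phi_\star$.
\end{remark}

\begin{remark}
\citet{bibaut2026} describe $\widetilde J_\lambda$ through importance weighting without displaying the objective, and \eqref{eq:J} writes it out. The empirical objective enters our proof only through the chain rule and the linearity of its differential. Variants, such as summing the entropy over all actions at each observed context, are covered as well.
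\end{remark}

\begin{remark}
The gap in the tangent-line inequality used below is
\[
f_y(u)+f_y'(u)(v-u)-f_y(v)=\lambda\{v\log(v/u)-v+u\}.
\]
Keeping it lowers the bound by $\lambda\int q_X(x)\,\mathrm{KL}\bigl(\pi_\star(\cdot\mid x)\,\|\,\hat\pi_\star(\cdot\mid x)\bigr)\,dx$. The integrated identity is the one-step case of the entropy-regularized performance difference lemma \citep[see, e.g.,][]{cayci2021}. The theorem does not need this refinement.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We apply \eqref{eq:foc} twice at $\hat\pi_\star$. Write $G$, $G_0$, $G_1$ for the natural gradients at $\hat\pi_\star$ under $P$, $P_N^0$, $P_N^1$. Abbreviate the subscripts $(\hat\pi_\star,P)$ and $(\hat\pi_\star,P_N^1)$ to $P$ and $1$.

\paragraph{Toward the oracle policy.}
The segment from $\hat\pi_\star$ to $\pi_\star$ lies in $\Pi$ and has score $\phi_\star$. A concave function lies below its tangent lines, so $f_Y(\pi_\star)-f_Y(\hat\pi_\star)\le f_Y'(\hat\pi_\star)\,\hat\pi_\star\phi_\star$. Divide by $\pi_b$, integrate under $P$ and apply \eqref{eq:foc} to get
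\[
J_\lambda(q,\pi_\star)-J_\lambda(q,\hat\pi_\star)
\le\langle G,\phi_\star\rangle_P
=I+II+\langle G_0,\phi_\star\rangle_1 .
\]

\paragraph{Backward along the flow.}
Since $t_1$ is an interior maximizer, $\epsilon\mapsto\pi_{t_1-\epsilon}(P_N^0,\hat\pi^0)$ is a path in $\Pi$ along which the finite sum $\widetilde J_\lambda(P_N^1,\cdot)$ has derivative zero at $\epsilon=0$. Its score is $-G_0$ by \eqref{eq:flow}, so the chain rule and \eqref{eq:foc} give $0\le\langle G_1,-G_0\rangle_1$. Expanding the square then gives $\|G_0\|_1^2\le\|G_0-G_1\|_1^2$, and by Cauchy--Schwarz
\[
\langle G_0,\phi_\star\rangle_1\le\|G_0-G_1\|_1\,\|\phi_\star\|_1=III.\qedhere
\]
\end{proof}

\end{document}
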